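# The Price of Coordinate-wise Unbounded Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Crawshaw et al. (2022) introduced a coordinate-wise $(L_0,L_1)$-smoothness condition to analyze a generalized SignSGD algorithm, and asked whether relaxed smoothness makes optimization harder for all first-order methods. We answer this question for their function class. Let $\Delta$ be the initial gap, $\boldsymbol\sigma$ the vector of noise bounds, and $\kappa=\sqrt d\,\|\boldsymbol L_1\|_\infty\,\epsilon/\|\boldsymbol L_0\|_1$. We prove that every randomized algorithm needs

$$\Omega\left(\frac{\Delta\|\boldsymbol L_0\|_1}{\epsilon^2}\cdot\frac{\kappa}{\log(1+\kappa)}\cdot\Big(1+\frac{\|\boldsymbol\sigma\|_1^2}{\epsilon^2}\Big)\right)$$

stochastic gradients to find a point with $\|\nabla F\|_1\le\epsilon$. This holds with bounded additive noise and already in polylogarithmic dimension. The logarithm cannot be removed: SignSGD with suitably tuned momentum matches the bound up to a constant whenever $\log(1+\kappa)\le1+\|\boldsymbol\sigma\|_1^2/\epsilon^2$, whereas the original guarantee grows as $\kappa^4$. The bound is also tight for exact gradients. For optimally tuned generalized SignSGD, we determine the complexity at every noise level.

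## 1 Introduction

Training losses of neural networks often have curvature that grows with the gradient. Zhang et al. [2] modeled this by the norm-wise condition $\|\nabla^2F\|\le L_0+L_1\|\nabla F\|$. Crawshaw et al. [1] observed that the two constants vary widely between the coordinates of a Transformer, and imposed a separate inequality on each partial derivative. Under that assumption they proved the convergence of a family of methods that ranges from SignSGD to a close relative of Adam.

Their guarantee requires a number of iterations that is quartic in $\|\boldsymbol L_1\|_\infty$, and their only lower bound concerns gradient descent with a constant step. Liang and Luo [4] have since settled the complexity of the norm-wise class. The coordinate-wise class is much more constrained, because an entire row of the Hessian must be small wherever the corresponding partial derivative is small. This constraint is not preserved by rotations, the standard tool for lower bounds against randomized algorithms. It also changes the answer.

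Our **first contribution** is a lower bound for all randomized algorithms under the assumptions of [1]. The hard function is a recursive formula of smoothed minima and maxima, arranged so that no cancellation occurs in any partial derivative.

Our **second contribution** is a matching upper bound, attained by the algorithm of [1] with a different tuning. Under the coordinate-wise condition, the sign of a partial derivative is stable over logarithmically longer distances than its magnitude. We show that momentum can exploit this even when it is a poor estimate of the gradient.

The table lists the bounds in units of $\Delta\|\boldsymbol L_0\|_1/\epsilon^2$, with $\sigma=\|\boldsymbol\sigma\|_1$.

| Result | Type | Queries |
|---|---|---|
| [1, Theorem 1] with $\beta_2=0$, omitting logarithms and initial-gradient terms | upper | $1+\kappa^2+(1+\kappa^4)\,\sigma^2/\epsilon^2$ |
| [4], applied when all coordinates have equal constants | upper | $(1+\kappa)(1+\sigma^2/\epsilon^2)$ |
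| **All algorithms** (Theorem 1) | lower | $\frac{\kappa}{\log(1+\kappa)}(1+\sigma^2/\epsilon^2)$ |
| **Best-tuned generalized SignSGD** (Corollary 4) | upper and lower | $1+\kappa+\frac{\kappa}{\log(1+\kappa)}\,\sigma^2/\epsilon^2$ |

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results and outlines the arguments, and Section 5 discusses what remains open. Complete proofs are in the Appendix.

**Notations** We write $[d]=\{1,\dots,d\}$, $\partial_jF=\partial F/\partial x_j$ and $a_+=\max(a,0)$. We use $\operatorname{sign}(0)=0$, while $\operatorname{sgn}$ denotes the variant with $\operatorname{sgn}(0)=1$. Both act entrywise. The letters $c$ and $C$ denote positive universal constants that may change between occurrences.

## 2 Related Works

**Lower Bounds for All Algorithms** Carmon et al. [5] and Arjevani et al. [6] proved the $\epsilon^{-2}$ and $\epsilon^{-4}$ lower bounds for smooth functions. The closest work to ours is [4]. It obtains the tight rate $(L_0\Delta\epsilon^{-2}+L_1\Delta\epsilon^{-1})(1+\sigma^2\epsilon^{-2})$ for norm-wise relaxed smoothness, Euclidean stationarity and variance $\sigma^2$, improving on upper bounds such as [3]. Applying it at Euclidean accuracy $\epsilon/\sqrt d$, through [1, Lemma 3], gives the second row of the table.

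The stochastic lower bounds in [4, 6] use randomly rotated chains and rare large noise values, so they do not respect the smoothness and noise bounds of [1]. Our claim of novelty concerns this class and the joint dependence on its parameters, rather than the exponent $\epsilon^{-4}$ itself.

**Lower Bounds for Particular Algorithms** Under relaxed smoothness, lower bounds are known for gradient descent [1, 2] and for AdaGrad variants [7]. For $\ell_1$-stationarity under bounded smoothness, see Jiang et al. [9] and Tao et al. [8]. The latter determine the rate of mini-batch SignSGD. Our Theorem 3(a) adapts the one-dimensional resisting oracle of Chewi et al. [10].

**Sign-based Methods** SignSGD with momentum is due to Bernstein et al. [11]. Analyses under relaxed smoothness include [1, 12]. Our upper bound builds on the idea of using the $\ell_1$-norm of the momentum as a kinetic energy, as in the Lyapunov analysis of Lion [13]. Sampling a random point on a step is a standard device in nonsmooth optimization [14, 15].

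**Adversary Arguments** We measure progress by how well an algorithm distinguishes selected pairs of instances. This follows the adversary method of Ambainis [16] and its classical counterpart [17], with the Hellinger affinity playing the role of the inner product.

## 3 Settings and Preliminaries

An algorithm starts at $\boldsymbol x_1=0$. At each query point it receives an unbiased estimate $\boldsymbol g$ of $\nabla F$, computed from a fresh sample. We call $\boldsymbol x$ *$\epsilon$-stationary* if $\|\nabla F(\boldsymbol x)\|_1\le\epsilon$. The following assumptions are those of [1].

**Assumption 1.** The function $F:\mathbb R^d\to\mathbb R$ satisfies $F(0)-\inf F\le\Delta$.

**Assumption 2.** $F$ is twice differentiable. For all $j\in[d]$ and $\|\boldsymbol x-\boldsymbol y\|_2\le1/\|\boldsymbol L_1\|_\infty$,

$$|\partial_jF(\boldsymbol y)-\partial_jF(\boldsymbol x)|\le\Big(\frac{L_{0,j}}{\sqrt d}+L_{1,j}|\partial_jF(\boldsymbol x)|\Big)\|\boldsymbol y-\boldsymbol x\|_2 .$$

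**Assumption 3.** Almost surely, $|g_j-\partial_jF(\boldsymbol x)|\le\sigma_j$ for all $j\in[d]$.

As in [1], the bounds depend on these vectors through

$$\Lambda=\|\boldsymbol L_0\|_1>0,\qquad K=\sqrt d\,\|\boldsymbol L_1\|_\infty,\qquad\sigma=\|\boldsymbol\sigma\|_1 .$$

Define

$$\kappa=\frac{K\epsilon}{\Lambda},\qquad R=\log(1+\kappa),\qquad r=\frac RK,\qquad Q=\frac{\Delta}{\epsilon r}=\frac{\Delta\Lambda}{\epsilon^2}\cdot\frac{\kappa}{\log(1+\kappa)} .$$

For $K=0$ we take the limit $r=\epsilon/\Lambda$. In all cases $r\le\epsilon/\Lambda$.

We use the following consequence of the descent lemma [1, Lemma 1].

**Lemma 1.** *Under Assumption 2, if $\|\boldsymbol y-\boldsymbol x\|_\infty\le\eta\le1/K$, then*

$$F(\boldsymbol y)\le F(\boldsymbol x)+\langle\nabla F(\boldsymbol x),\boldsymbol y-\boldsymbol x\rangle+\tfrac{\eta^2}2\big(\Lambda+K\|\nabla F(\boldsymbol x)\|_1\big).$$

The next lemma identifies $r$ as the distance over which signs are stable. Magnitudes are only guaranteed to be stable over the distance $1/K=r/R$.

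**Lemma 2.** *Let $\epsilon_j=\epsilon L_{0,j}/\Lambda$ and $\gamma\in(0,1]$. Under Assumption 2, if $\|\boldsymbol y-\boldsymbol x\|_\infty\le\gamma r$, then*

$$|\partial_jF(\boldsymbol y)|\le e^{\gamma R}|\partial_jF(\boldsymbol x)|+\gamma\epsilon_j .$$

*Hence, on a convex set of $\ell_\infty$-diameter at most $\gamma r$, either $\partial_jF$ has one strict sign or $|\partial_jF|\le\gamma\epsilon_j$ throughout.*

## 4 The Complexity of Coordinate-wise Unbounded Smoothness

We recall the method of [1], with the convention $0/0=0$. For $\beta_2=0$, its step is $-\eta\operatorname{sign}(\boldsymbol m_t)$.

> **Algorithm 1** (Generalized SignSGD [1]; entrywise operations)
>
> Set $\boldsymbol m_0=\boldsymbol v_0=0$. For $t=1,\dots,T$, query $\boldsymbol g_t$ at $\boldsymbol x_t$ and set
> $$\boldsymbol m_t=\beta_1\boldsymbol m_{t-1}+(1-\beta_1)\boldsymbol g_t,\qquad\boldsymbol v_t=\beta_2\boldsymbol v_{t-1}+(1-\beta_2)\boldsymbol m_t^2,\qquad\boldsymbol x_{t+1}=\boldsymbol x_t-\eta\frac{\boldsymbol m_t}{\sqrt{\boldsymbol v_t}} .$$

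### 4.1 Lower and Upper Bounds

**Theorem 1.** *There are universal constants $c,Q_0>0$ with the following property. Let $\Delta,\Lambda,\epsilon>0$ and $K,\sigma\ge0$ satisfy $Q\ge Q_0$, and let $d\ge24(\log_2Q)^2$. Consider any randomized algorithm that makes fewer than*

$$c\,Q\,(1+\sigma^2/\epsilon^2)$$

*queries and outputs a list of at most $Q^{10}$ points. Then there is an instance satisfying Assumptions 1–3, with*

$$L_{0,j}=\Lambda/d,\qquad L_{1,j}=K/\sqrt d,\qquad\sigma_j=\sigma/d,$$

*on which the list contains an $\epsilon$-stationary point with probability less than $1/2$. The noise is additive, and its law depends on neither the instance nor the query.*

**Theorem 2.** *Suppose Assumptions 1–3 hold, $Q\ge1$ and $\delta\in(0,1)$. Set*

$$W=1+\Big\lfloor5\cdot10^5\,\frac{\sigma^2}{\epsilon^2}\log\frac3\delta\Big\rfloor,\qquad\beta_1=1-\frac1{2W},\qquad\beta_2=0,\qquad\eta=\min\Big(\frac r{100W},\frac1{5K}\Big).$$

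*Let $T$ be the least multiple of $W$ with $T\ge30\Delta/(\eta\epsilon)$. With probability at least $1-\delta$, Algorithm 1 satisfies $\frac1T\sum_{t=1}^T\|\nabla F(\boldsymbol x_t)\|_1\le\epsilon$. Moreover,*

$$T\le CQ\Big(1+R+\frac{\sigma^2}{\epsilon^2}\log\frac3\delta\Big).$$

For constant $\delta$, the two theorems differ only in the term $QR=\Delta K/\epsilon$. The iterates of Algorithm 1 cannot avoid this term. When the noise is small, a randomized output between the iterates can.

**Theorem 3.**

*(a) Let $d\ge1$ and $L_{1,j}=K/\sqrt d>0$ for all $j$. For every deterministic algorithm that observes only exact gradients, there is an $F$ satisfying Assumptions 1 and 2 such that $\|\nabla F\|_1=2\epsilon$ at the first $\lfloor QR/22\rfloor$ queries.*

*(b) Suppose Assumptions 1–3 hold and $8\sigma e^{R/8}\le\epsilon$. Run Algorithm 1 with $\beta_1=\beta_2=0$, $\eta=r/8$ and $T=\lceil16Q\rceil$. Draw $t$ uniformly from $[T]$ and $\hat{\boldsymbol x}$ uniformly from the segment $[\boldsymbol x_t,\boldsymbol x_{t+1}]$. Then $\mathbb E\|\nabla F(\hat{\boldsymbol x})\|_1\le\epsilon$.*

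Let $N^*$ be the least number of queries with which some algorithm outputs an $\epsilon$-stationary point with probability at least $1/2$ on every instance with parameters $d,\Delta,\Lambda,K,\sigma$. Let $N^{\rm sign}$ be the same quantity for Algorithm 1 with the best choice of $(\eta,\beta_1,\beta_2)$, when it outputs a uniformly random iterate.

**Corollary 4.** *If $Q\ge Q_0$ and $d\ge24(\log_2Q)^2$, then*

$$N^{\rm sign}=\Theta\big(Q(1+R+\sigma^2/\epsilon^2)\big).$$

*If in addition $R\le1+\sigma^2/\epsilon^2$ or $16\sigma e^{R/8}\le\epsilon$, then*

$$N^*=\Theta\big(Q(1+\sigma^2/\epsilon^2)\big).$$

*Proof.* The lower bounds are Theorems 1 and 3(a). The latter applies because exact gradients satisfy Assumption 3 and make Algorithm 1 deterministic.

For the upper bounds, use Theorem 2 with accuracy $\epsilon/4$ and $\delta=1/4$, or Theorem 3(b) with accuracy $\epsilon/2$, followed by Markov's inequality. By concavity of the logarithm, these changes of accuracy multiply $Q$ by at most $16$. ∎

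**Remark 1** For $\kappa\le1$, the leading term $\Delta\Lambda\sigma^2/\epsilon^4$ of [1] is optimal. For large $\kappa$, unbounded smoothness costs every algorithm a factor $\kappa/\log\kappa$. In particular, the factor $\sqrt d$ in $K$ is necessary.

**Remark 2** The guarantee in [1] concerns the best iterate. Since Theorem 1 allows a list of outputs, it covers that criterion whenever $\sigma/\epsilon\le Q^4$.

We now state the two main lemmas. The first supplies the hard functions.

Fix $H\ge1$ and split $z\in\mathbb R^n$, where $n=6H(H+1)$, into *registers* $z^{(1)},\dots,z^{(H)}$. Register $k$ has $n_k=12k$ variables. Each variable $i$ in it has weight $\mu_i=1/(48k^3)$, so that $\sum_i\mu_i<1/2$. Put

$$\|w\|_\mu=\sum_i\frac{|w_i|}{\mu_i},\qquad\lambda=\frac R{e^R-1}\quad(\lambda=1\text{ if }R=0).$$

Call $X\in C^2(\mathbb R^n)$ *$A$-regular* if, at every point and for every $i$,

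$$\|\nabla\partial_iX\|_\mu\le A\big(R|\partial_iX|+\lambda\mu_i\big).$$

Take a complete binary tree whose leaves have level $0$ and whose root has level $H$. An assignment $\theta$ gives each node $v$ of level $k\ge1$ a *password* $\theta_v\in\{\pm1\}^{n_k}$.

**Lemma 3.** *There is a universal $A\ge1$ such that, for all $R\ge0$, $H\ge1$ and $\theta$, the function $\Phi_\theta$ of Appendix A.2 has the following properties:*

*(a) $\Phi_\theta\ge0$ and $\Phi_\theta(0)\le A2^H$.*

*(b) $\Phi_\theta$ is $A$-regular.*

*(c) If $\|\nabla\Phi_\theta(z)\|_1<1$, then $\operatorname{sgn}z^{(H)}=\theta_{\rm root}$.*

The second lemma is a deterministic fact about momentum. It places no limit on how quickly magnitudes vary.

**Lemma 4.** *Let $W$ divide $T$, and put $\alpha=1/(2W)$ and $\beta=1-\alpha$. Let $y_1,\dots,y_T$ be reals such that every run of at most $W$ consecutive terms has one strict sign or is bounded in absolute value by $b$. Let $\bar m_0=0$ and $\bar m_t=\beta\bar m_{t-1}+\alpha y_t$. Then, for any reals $m_t$,*

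$$\sum_{t=1}^T\operatorname{sign}(m_t)\,y_t\ge\frac15\sum_{t=1}^T|y_t|-\frac{11}5Tb-8W\sum_I\max_{t\in I}|m_t-\bar m_t| ,$$

*where $I$ ranges over the partition of $[T]$ into intervals of length $W$.*

*Proof sketch of Theorems 1 and 2.* A query selects a path down the tree. It turns right at a node when the signs of the corresponding register equal the password, and left otherwise. A password can be guessed, but the gradient gives hints about it only after the left subtree is almost solved. Following the gradient therefore visits about $2^H$ nodes.

High registers vary on long length scales, so they can be given small weights. We represent variable $i$ by the average of about $\mu_id$ coordinates. Because the weights are summable, this embedding loses only a constant factor.

To exclude shortcuts, we associate a resampling of $\theta$ with each of $\Omega(2^H)$ leaves. A successful algorithm must distinguish $\theta$ from every one of these resamplings. One query increases the sum of the squared Hellinger distances by only $O(\min(1,\epsilon^2/\sigma^2))$.

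For Theorem 2, any $W$ consecutive iterates lie within distance $r/100$ of each other. Lemma 2 then lets us apply Lemma 4 to each partial derivative, and Lemma 1 turns the result into descent.

## 5 Conclusion and Limitations

The factor $\kappa^4$ in the stochastic guarantee of [1] can be reduced to $\kappa/\log(1+\kappa)$ by retuning the same algorithm, and no algorithm can reduce it further. The relevant length scale is the distance that a partial derivative needs in order to change sign.

**Limitations** First, when $\frac1{16}e^{-R/8}<\sigma/\epsilon<\sqrt{(R-1)_+}$, we determine $N^{\rm sign}$ but locate $N^*$ only within a factor $O(R)$. Second, optimality is in terms of the three norms used in [1], and particular non-uniform vectors may allow better rates. Third, our noise is correlated across coordinates, which Assumption 3 permits. We do not treat independent coordinates or oracles that allow a sample to be reused. Finally, the constants are large, and the tuning in Theorem 2 is not intended as practical advice.

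## References

[1] M. Crawshaw, M. Liu, F. Orabona, W. Zhang, Z. Zhuang. Robustness to unbounded smoothness of generalized SignSGD. arXiv:2208.11195, 2022.

[2] J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. ICLR, 2020.

[3] B. Zhang, J. Jin, C. Fang, L. Wang. Improved analysis of clipping algorithms for non-convex optimization. NeurIPS, 2020.

[4] Y. Liang, L. Luo. On the complexity of finding stationary points in stochastic $(L_0,L_1)$-smooth nonconvex optimization. arXiv:2610.21692, 2026.

[5] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[6] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

[7] M. Crawshaw, M. Liu. Complexity lower bounds of adaptive gradient algorithms for non-convex stochastic optimization under relaxed smoothness. arXiv:2505.04599, 2025.

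[8] H. Tao, D. Yu, L. Zhang. When and why SignSGD outperforms SGD: A theoretical study based on $\ell_1$-norm lower bounds. arXiv:2605.06615, 2026.

[9] R. Jiang, D. Maladkar, A. Mokhtari. Provable complexity improvement of AdaGrad over SGD: Upper and lower bounds in stochastic non-convex optimization. COLT, 2025.

[10] S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. ALT, 2023.

[11] J. Bernstein, Y.-X. Wang, K. Azizzadenesheli, A. Anandkumar. signSGD: Compressed optimisation for non-convex problems. ICML, 2018.

[12] D. Yu, H. Tao, Y. Wan, L. Luo, L. Zhang. Sign-based optimizers are effective under heavy-tailed noise. arXiv:2602.07425, 2026.

[13] L. Chen, B. Liu, K. Liang, Q. Liu. Lion secretly solves constrained optimization: As Lyapunov predicts. ICLR, 2024.

[14] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML, 2020.

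[15] A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.

[16] A. Ambainis. Quantum lower bounds by quantum arguments. Journal of Computer and System Sciences, 2002.

[17] S. Aaronson. Lower bounds for local search by quantum arguments. SIAM Journal on Computing, 2006.

## A Appendix

### A.1 Properties of Assumption 2

*Proof of Lemma 2.* Assumption 2 gives $\|\nabla\partial_jF\|_2\le L_{0,j}/\sqrt d+L_{1,j}|\partial_jF|$. Along a segment parametrized by $\ell_\infty$-length, the derivative of $\partial_jF$ is therefore at most $L_{0,j}+K|\partial_jF|$ in absolute value. Grönwall's inequality yields

$$|\partial_jF(\boldsymbol y)|\le e^{\gamma R}|\partial_jF(\boldsymbol x)|+L_{0,j}\frac{e^{\gamma R}-1}K .$$

By convexity, $e^{\gamma R}-1\le\gamma\kappa$, which proves the inequality. For $K=0$, integrate directly. The last claim follows by taking $\boldsymbol x$ to be a zero of $\partial_jF$ in the set, if there is one. ∎

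**Lemma 5.** *Suppose $F\in C^2$ satisfies, for all $j$,*

$$\|\nabla\partial_jF\|_2\le\frac1{2\sqrt d}\Big(\frac\Lambda d+K|\partial_jF|\Big).$$

*Then Assumption 2 holds with $L_{0,j}=\Lambda/d$ and $L_{1,j}=K/\sqrt d$.*

*Proof.* The case $K=0$ is immediate. Otherwise let $s=K\|\boldsymbol y-\boldsymbol x\|_2/\sqrt d\le1$. Grönwall's inequality gives

$$|\partial_jF(\boldsymbol y)-\partial_jF(\boldsymbol x)|\le\Big(\frac\Lambda{dK}+|\partial_jF(\boldsymbol x)|\Big)(e^{s/2}-1),$$

and $e^{s/2}-1\le s$ on $[0,1]$. ∎

### A.2 The Hard Functions and Proof of Lemma 3

All constants in this subsection are independent of $R$, $H$ and $\theta$.

**A flat step.** Define

$$p_0(t)=0\quad(t\le-\tfrac12),\qquad p_0(t)=\frac{e^{R(2t+1)}-1}{2(e^R-1)}\quad(-\tfrac12\le t\le0),\qquad p_0(t)=1-p_0(-t)\quad(t>0),$$

taking the limit when $R=0$. Almost everywhere, $0\le p_0'\le2R\min(p_0,1-p_0)+\lambda$.

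Let $p(t)=\int_{t-1/2}^{t+1/2}p_0$. Then $p\in C^1$, $p=0$ on $(-\infty,-1]$, and $p(t)+p(-t)=1$. Integrating the bound on $p_0'$ gives the second of the inequalities

$$0\le p'\le1,\qquad p'\le2\big(R\min(p,1-p)+\lambda\big).\tag{1}$$

**Smoothed maximum and minimum.** For $\tau>0$, set

$$\max\nolimits_\tau(a,b)=b+\tau\int_{-\infty}^{(a-b)/\tau}p,\qquad\min\nolimits_\tau(a,b)=a+b-\max\nolimits_\tau(a,b).$$

Both functions are $C^2$ and nondecreasing in each argument. Their two partial derivatives, which we call *weights*, are $p(\pm(a-b)/\tau)$ and sum to one. When $|a-b|\ge\tau$, their values and gradients agree with those of the ordinary maximum and minimum. In general,

$$\max\le\max\nolimits_\tau\le\max+\tau/2,\qquad\min-\tau/2\le\min\nolimits_\tau\le\min .$$

**Lemma 6.** *Let $X,Y$ be $A$-regular, with $\|\nabla X\|_\mu,\|\nabla Y\|_\mu\le G$ for some $G\ge1$. Suppose that*

$$\partial_iX\,\partial_iY\ge0\quad\text{for all }i\text{ wherever }|X-Y|<\tau.\tag{2}$$

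*Let $Z$ be $\max_\tau(X,Y)$ or $\min_\tau(X,Y)$, and let $w$ be the weight of $X$. Then $Z$ is $(A+8G^2/\tau)$-regular, $\|\nabla Z\|_\mu\le G$, and*

$$|\partial_iZ|=w|\partial_iX|+(1-w)|\partial_iY|.\tag{3}$$

*Proof.* We have $\nabla Z=w\nabla X+(1-w)\nabla Y$. This gives the gradient bound and, with (2), identity (3). Differentiating again,

$$\nabla\partial_iZ=w\nabla\partial_iX+(1-w)\nabla\partial_iY+(\partial_iX-\partial_iY)\nabla w .$$

By (3), the first two terms together have norm at most $A(R|\partial_iZ|+\lambda\mu_i)$. By (1),

$$\|\nabla w\|_\mu\le\frac{4G}\tau\big(R\min(w,1-w)+\lambda\big).$$

Moreover, $|\partial_iX-\partial_iY|\min(w,1-w)\le|\partial_iZ|$ by (3), and $|\partial_iX-\partial_iY|\le2G\mu_i$. So the third term has norm at most $\frac{8G^2}\tau(R|\partial_iZ|+\lambda\mu_i)$. ∎

**Password mismatch.** Let $\varphi(t)=\int_t^\infty p(1-s)\,p(s+5)\,ds$. This function is nonincreasing, takes values in $[0,6]$, vanishes on $[2,\infty)$, and has $\varphi(0)=1$. The two factors vary on disjoint intervals, so (1) gives

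$$|\varphi''|\le2(R|\varphi'|+\lambda).\tag{4}$$

We also have $|\varphi'|\ge\varphi/5$ on $[-4,\infty)$. Indeed, on $[-4,0]$ we have $|\varphi'|=1$ and $\varphi\le5$. On $[0,2]$, the function $|\varphi'|$ is nonincreasing, so $\varphi\le2|\varphi'|$.

**Scales.** Let $\tau_k=2^{3k/4}$ and $S_0=1$. For $k\ge1$, let

$$\ell_k=(4+120n_k)\tau_k,\qquad c_k=S_{k-1}+3\tau_k,\qquad S_k=2S_{k-1}+2\ell_k,\qquad G_k=2304\,k^4S_k/\tau_k .$$

Since $\sum_k\ell_k2^{-k}<\infty$, we have $2^k\le S_k\le C2^k$. Also $S_k\ge5\tau_k$ for $k\ge1$. The sequence $G_k$ is increasing and satisfies $1\le G_k\le Ck^42^{k/4}$. Hence

$$\sum_{k\ge1}G_k^2/\tau_k\le C.\tag{5}$$

**The recursion.** Put $f_v=0$ for each leaf $v$. For a node $v$ of level $k\ge1$, with left child $v0$ and right child $v1$, define

$$q_v=\sum_{i=1}^{n_k}\varphi\big(\theta_{v,i}z^{(k)}_i/\tau_k\big),\qquad h_v=\tau_k(3+20q_v),\qquad U_v=2S_k(2q_v-1),$$

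$$X_v=c_k+\max\nolimits_{\tau_k}(f_{v0},h_v),\qquad Y_v=\min\nolimits_{\tau_k}(U_v,X_v),\qquad f_v=\max\nolimits_{\tau_k}(f_{v1},Y_v).$$

The *hint* $h_v$ becomes visible when $f_{v0}$ is small. The *gate* $U_v$ drops when the password is entered. The function $f_v$ depends only on registers $1,\dots,k$ and on the passwords in the subtree of $v$.

Finally, writing $k(i)$ for the register of variable $i$, let

$$\Phi_\theta=f_{\rm root}+V,\qquad V(z)=\sum_i\int_0^{|z_i|}p\big(s/\tau_{k(i)}-3\big)\,ds .$$

*Proof of Lemma 3.* In Steps 1–4, the node $v$ has level $k$, and $\tau=\tau_k$.

**Step 1: ranges.** Since $0\le q_v\le6n_k$, we have $3\tau\le h_v\le\ell_k-\tau$. Suppose the functions of both children take values in $[0,S_{k-1}]$. Then

$$c_k\le X_v\le c_k+S_{k-1}+\ell_k\le S_k,\qquad0\le f_v\le\max\nolimits_\tau(S_{k-1},S_k)=S_k .$$

By induction, these bounds hold at every internal node. As $V\ge0$ and $V(0)=0$, part (a) follows.

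**Step 2: a wrong password.** If $\operatorname{sgn}z^{(k)}\ne\theta_v$, then $q_v\ge\varphi(0)=1$. Thus $U_v\ge2S_k\ge X_v+\tau$. Also $X_v\ge c_k\ge f_{v1}+\tau$. At such a point,

$$f_v=X_v\ge c_k+f_{v0},\qquad\nabla f_v=\nabla X_v .\tag{6}$$

If in addition $f_{v0}\ge\ell_k$, then the hint has weight zero, and

$$f_v=c_k+f_{v0},\qquad\nabla f_v=\nabla f_{v0}.\tag{7}$$

**Step 3: regularity.** We check (2) for the three operations at $v$.

- The functions $f_{v0}$ and $h_v$ depend on disjoint sets of variables.
- The functions $U_v$ and $X_v$ share only register $k$. In that register, both gradients are nonnegative multiples of $\nabla q_v$.
- Suppose $|f_{v1}-Y_v|<\tau$. Then $Y_v<S_{k-1}+\tau=c_k-2\tau$. This forces $U_v\le X_v-\tau$, since otherwise $Y_v\ge c_k-3\tau/2$. So $\nabla Y_v=\nabla U_v$ is supported on register $k$, on which $f_{v1}$ does not depend.

Each of $h_v$ and $U_v$ has the form $Z=\Gamma q_v+\text{const}$ with $0<\Gamma\le4S_k$. Since $|\varphi'|\le1$, we get $\|\nabla Z\|_\mu\le G_k$. For $i$ in register $k$, inequality (4) gives

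$$\|\nabla\partial_iZ\|_\mu\le\frac2{\mu_i\tau}\,R|\partial_iZ|+\frac{8S_k}{\mu_i^2\tau^2}\,\lambda\mu_i .$$

Both coefficients are $O(k^62^{-k/2})$. So all hints and gates are $A_0$-regular for a universal $A_0$.

Applying Lemma 6 three times at each level shows that $f_v$ is $\big(A_0+24\sum_{l\le k}G_l^2/\tau_l\big)$-regular. By (5), this constant is bounded. The same induction gives

$$\|\nabla f_v\|_\mu\le G_k,\qquad\|\nabla Y_v\|_\mu\le G_k.\tag{8}$$

**Step 4: small gradients occur only at small values.** Let $\mathcal B=\{z:|z_i|\le4\tau_{k(i)}\text{ for all }i\}$. We prove by induction on $k$ that, on $\mathcal B$,

$$\|\nabla f_v\|_1<1\quad\Longrightarrow\quad f_v\le3\tau_k.\tag{9}$$

This is trivial for leaves. Let $k\ge1$, and note that $3\tau_{k-1}<2\tau$.

We first show that $\|\nabla Y_v\|_1\ge1$ whenever $Y_v$ has positive weight in $f_v$. In that case $U_v\ge Y_v>f_{v1}-\tau\ge-S_k$, so $q_v>1/4$. On $\mathcal B$ we have $\|\nabla q_v\|_1\ge q_v/(5\tau)$, and hence

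$$\|\nabla U_v\|_1\ge\|\nabla h_v\|_1\ge4q_v>1 .$$

If $f_{v0}$ has positive weight in $X_v$, then $f_{v0}>h_v-\tau\ge2\tau$, so $\|\nabla f_{v0}\|_1\ge1$ by induction. Two applications of (3) now give $\|\nabla Y_v\|_1\ge1$.

Suppose that $\|\nabla f_v\|_1<1$. By (3) and the preceding paragraph, $f_{v1}$ has positive weight and $\|\nabla f_{v1}\|_1<1$. Therefore $Y_v<f_{v1}+\tau$, and $f_v\le f_{v1}+\tau\le3\tau_{k-1}+\tau\le3\tau$. This proves (9).

**Step 5: adding $V$.** By (1), $V$ is regular with constant $\max_i2/(\mu_i^2\tau_{k(i)})\le C$.

The derivative $\partial_iV$ vanishes unless $|z_i|>2\tau_{k(i)}$. In that range, $z_i\,\partial_iV\ge0$, and also $z_i\,\partial_iq_v\ge0$ for every $v$, because $\varphi'\le0$ and $\varphi'=0$ on $[2,\infty)$. The derivative $\partial_if_{\rm root}$ is a nonnegative combination of the $\partial_iq_v$. Consequently,

$$|\partial_i\Phi_\theta|=|\partial_if_{\rm root}|+|\partial_iV|\quad\text{everywhere},$$

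and part (b) follows.

Now let $\|\nabla\Phi_\theta(z)\|_1<1$. Outside $\mathcal B$, some $|\partial_iV|$ equals $1$, so $z\in\mathcal B$. By (9), $f_{\rm root}(z)\le3\tau_H<c_H$. Comparing with (6) proves part (c). ∎

### A.3 Proof of Theorem 1

**The instances.** Let $H$ be the largest integer with $8A^22^H\le Q$. Then $2^H\ge cQ$, and we can make $H$ larger than any given constant by the choice of $Q_0$.

We have $d\ge24H^2\ge2n$. So there are disjoint blocks $B_1,\dots,B_n\subset[d]$ with $|B_i|=\lceil\mu_id\rceil$. Set

$$\rho=4Ar,\qquad z_i(\boldsymbol x)=\frac1{\rho|B_i|}\sum_{j\in B_i}x_j,\qquad F_\theta(\boldsymbol x)=2\epsilon\rho\,\Phi_\theta(z(\boldsymbol x)).$$

Lemma 3(a) gives $F_\theta(0)-\inf F_\theta\le8A^22^H\epsilon r\le\Delta$.

For $j\in B_i$ we have $\partial_jF_\theta=2\epsilon\,\partial_i\Phi_\theta/|B_i|$, and the remaining partial derivatives vanish. Thus $\|\nabla F_\theta\|_1=2\epsilon\|\nabla\Phi_\theta\|_1$. By Lemma 3(c),

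$$\boldsymbol x\text{ is }\epsilon\text{-stationary}\quad\Longrightarrow\quad\operatorname{sgn}z^{(H)}(\boldsymbol x)=\theta_{\rm root}.\tag{10}$$

For $j\in B_i$, Lemma 3(b) gives

$$\|\nabla\partial_jF_\theta\|_2=\frac{2\epsilon}{\rho|B_i|}\Big(\sum_l\frac{(\partial_l\partial_i\Phi_\theta)^2}{|B_l|}\Big)^{1/2}\le\frac{2\epsilon\,\|\nabla\partial_i\Phi_\theta\|_\mu}{\rho|B_i|\sqrt d}\le\frac1{4r\sqrt d}\Big(R|\partial_jF_\theta|+\frac{2\epsilon\lambda}d\Big).$$

Since $R/r=K$ and $\epsilon\lambda/r=\Lambda$, Lemma 5 verifies Assumption 2.

**The noise.** At each query, draw independent $\zeta_1,\dots,\zeta_n$ with density $\cos^2(\pi t/2)$ on $[-1,1]$. Add $\sigma\zeta_i/d$ to every gradient coordinate in $B_i$. This oracle is unbiased and satisfies Assumption 3.

Write $\operatorname{BC}(P,P')=\int\sqrt{dP\,dP'}$ for the Hellinger affinity. For a query with $z(\boldsymbol x)=z$, let $D_z(\theta,\theta')$ be one minus the affinity between the laws of the answers under $\theta$ and $\theta'$.

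The square root of the noise density is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$-norm $\pi^2/4$. A shift by $s$ therefore gives $1-\operatorname{BC}\le\pi^2s^2/8$. For $\sigma>0$, the shift of $\zeta_i$ is at most $2\epsilon|\partial_i\Phi_\theta-\partial_i\Phi_{\theta'}|/(\sigma\mu_i)$. Since $1-\operatorname{BC}$ is subadditive over products,

$$D_z(\theta,\theta')\le\frac{\pi^2\epsilon^2}{2\sigma^2}\,\|\nabla\Phi_\theta(z)-\nabla\Phi_{\theta'}(z)\|_\mu^2.\tag{11}$$

For every $\sigma\ge0$, we also have $D_z\le1$, and $D_z=0$ when the two gradients coincide.

**Paths and good leaves.** The *path* of $(z,\theta)$ starts at the root. At a node $v$ of level $k$, it turns right if $\operatorname{sgn}z^{(k)}=\theta_v$, and left otherwise.

Number the leaves $0,\dots,2^H-1$ from right to left, so that a left turn at level $k$ contributes $2^{k-1}$ to the number. Suppose the path ends at leaf $a$. Using (6), $c_k\ge2^{k-1}$ and $f_v\ge f_{v1}$, induction gives

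$$f_v(z)\ge a\bmod2^k\quad\text{for the node }v\text{ of level }k\text{ on the path}.\tag{12}$$

Fix a universal $k_0\ge1$ with $\sum_{l>k_0}3\ell_l2^{1-l}\le1/2$, and take $Q_0$ large enough that $H>k_0$. Call a leaf $u$ *good* if

$$u\ge2^{H-1}\qquad\text{and}\qquad u\bmod2^{l-1}\ge2\ell_l\quad\text{for all }k_0<l\le H .$$

Among the leaves $u\ge2^{H-1}$, the condition at level $l$ fails for a fraction at most $3\ell_l2^{1-l}$. So there are at least $2^{H-2}$ good leaves.

Let $J_u$ be the set of ancestors of $u$ at which the route from the root to $u$ turns left. For good $u$, this set contains the root.

**Lemma 7.** *Let $u$ be good, let $\theta$ and $\theta'$ agree outside $J_u$, and fix $z$. Let $v$ be the lowest ancestor of $u$, possibly $u$ itself, that lies on the paths of both $(z,\theta)$ and $(z,\theta')$. Let $k$ be its level. Then*

$$\|\nabla\Phi_\theta(z)-\nabla\Phi_{\theta'}(z)\|_\mu\le C4^k .$$

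*If $k>k_0$ and $u$ is in the right subtree of $v$, the two gradients coincide.*

*Proof.* Let $v_l$ be the ancestor of $u$ at level $l$. Let $\delta_l$ be the absolute difference between the values of $f_{v_l}(z)$ under $\theta$ and $\theta'$. Let $\delta_l'$ be the $\|\cdot\|_\mu$-norm of the difference between the corresponding gradients. Since $V$ does not depend on $\theta$, we need to bound $\delta_H'$.

At a level $l>k$, both paths turn toward $u$. There are two cases.

*Right turn.* The node $v_l$ and its left subtree are disjoint from $J_u$, so $Y_{v_l}$ is the same function under both assignments. The weights of $\max_{\tau_l}$ are $(1/\tau_l)$-Lipschitz in each argument by (1). With (8), this gives

$$\delta_l\le\delta_{l-1},\qquad\delta'_l\le\delta'_{l-1}+2G_l\,\delta_{l-1}/\tau_l.\tag{13}$$

*Left turn.* By (7) and (12), the inequalities (13) hold here too, provided that each of the two paths ends at a leaf $a$ with

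$$a\bmod2^{l-1}\ge\ell_l.\tag{14}$$

Put $m=\min(H,\max(2k,k_0))$. Each such leaf $a$ lies below $v$, as does $u$. So, for $m<l\le H$,

$$a\bmod2^{l-1}\ge(u\bmod2^{l-1})-2^k\ge2\ell_l-2^{l/2}\ge\ell_l .$$

Hence (13) holds for all $l>m$. Starting from $\delta_m\le S_m$ and $\delta'_m\le2G_m$, and using (5), we obtain

$$\delta'_H\le2G_m+CS_m\le C2^m\le C4^k .$$

Now suppose $k>k_0$ and $u$ is in the right subtree of $v$. Then $\theta_v=\theta'_v$, so both paths turn the same way at $v$. By the minimality of $v$, they turn left. The function $X_v$ is the same under both assignments, so (6) gives $\delta_k=\delta'_k=0$.

Moreover, for all $l>k$, both end leaves satisfy $a\bmod2^{l-1}\ge u\bmod2^{l-1}\ge2\ell_l$. Thus (14), and hence (13), holds at all these levels, and $\delta'_H=0$. ∎

From now on, $\theta$ is uniformly random. Let $\theta^u$ be obtained from $\theta$ by independently redrawing the passwords in $J_u$. The pair $(\theta,\theta^u)$ is exchangeable. Put $\chi=\min(1,\epsilon^2/\sigma^2)$, with $\chi=1$ if $\sigma=0$.

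**Lemma 8.** *For every $z$ and every function $\psi\ge0$ with $\mathbb E\,\psi(\theta)^2=1$,*

$$\sum_{u\text{ good}}\mathbb E\big[\psi(\theta)\,\psi(\theta^u)\,D_z(\theta,\theta^u)\big]\le C\chi .$$

*Proof.* For a node $v$, let $\psi_v(\theta)=\psi(\theta)$ if the path of $(z,\theta)$ visits $v$, and let $\psi_v(\theta)=0$ otherwise. Put $\pi_v=\mathbb E\,\psi_v(\theta)^2$. The numbers $\pi_v$ sum to one over each level.

We split the expectation according to the level $k$ in Lemma 7. By that lemma, (11) and $D_z\le1$, we have $D_z\le C\chi16^k$.

If $k\le k_0$, both paths visit the ancestor $v$ of $u$ at level $k_0$. By Cauchy–Schwarz, $\mathbb E[\psi_v(\theta)\psi_v(\theta^u)]\le\pi_v$. Each such node has $2^{k_0}$ leaves below it, so these terms contribute at most $C\chi16^{k_0}2^{k_0}$ in total.

Now let $k>k_0$, and let $v$ be the ancestor of $u$ at level $k$. By Lemma 7, $D_z=0$ unless $u$ is in the left subtree of $v$. In that case $v\in J_u$, and by the minimality of $v$, at least one of the two paths turns right at $v$. By exchangeability, we may assume at the cost of a factor $2$ that it is the path of $(z,\theta^u)$.

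The redrawn password $\theta^u_v$ is independent of $\theta$. Cauchy–Schwarz therefore gives

$$\mathbb E\Big[\psi_v(\theta)\,\mathbf 1\{\theta^u_v=\operatorname{sgn}z^{(k)}\}\cdot\psi_v(\theta^u)\Big]\le\sqrt{2^{-n_k}\pi_v}\,\sqrt{\pi_v}=2^{-6k}\pi_v .$$

There are at most $2^{k-1}$ choices of $u$ for each $v$. The total contribution of these terms is thus at most

$$C\chi\sum_{k>k_0}2^k\,16^k\,2^{-6k}\le C\chi .\qquad∎$$

*Proof of Theorem 1.* Suppose an algorithm with $N$ queries succeeds with probability at least $1/2$ on every $F_\theta$. By fixing its random seed, we obtain a deterministic algorithm that succeeds with probability at least $1/2$ over $\theta$ and the noise.

Let $P^t_\theta$ be the law of its first $t$ answers, and define

$$\Psi_t=\sum_{u\text{ good}}\mathbb E\big[1-\operatorname{BC}(P^t_\theta,P^t_{\theta^u})\big],\qquad\Psi_0=0 .$$

*Each query adds little.* Let $\bar P^t=\mathbb E\,P^t_\theta$. For a history $\omega$, put $\psi_\omega(\theta)=\big(\frac{dP^t_\theta}{d\bar P^t}(\omega)\big)^{1/2}$. Then $\mathbb E\,\psi_\omega(\theta)^2=1$ for $\bar P^t$-almost every $\omega$. The history determines the next query, whose image under $z(\cdot)$ we denote by $z_\omega$. Factoring the law of $t+1$ answers into the history and the last answer gives

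$$\Psi_{t+1}-\Psi_t=\int\sum_{u\text{ good}}\mathbb E\big[\psi_\omega(\theta)\,\psi_\omega(\theta^u)\,D_{z_\omega}(\theta,\theta^u)\big]\,d\bar P^t(\omega).$$

By Lemma 8, $\Psi_N\le C\chi N$.

*Success requires a large total.* Let $E_\theta$ be the set of final histories whose output list contains a point with $\operatorname{sgn}z^{(H)}=\theta_{\rm root}$. By (10), $\mathbb E\,P^N_\theta(E_\theta)\ge1/2$.

For good $u$, the password $\theta_{\rm root}$ is independent of $\theta^u$. Hence, for $Q_0$ large enough,

$$\mathbb E\,P^N_{\theta^u}(E_\theta)\le Q^{10}2^{-12H}\le1/4 .$$

The expected total variation distance between $P^N_\theta$ and $P^N_{\theta^u}$ is therefore at least $1/4$. Since $1-\operatorname{BC}\ge\operatorname{TV}^2/2$, Jensen's inequality shows that each good leaf contributes at least $1/32$ to $\Psi_N$.

Combining the two bounds gives $2^{H-7}\le C\chi N$. Hence $N\ge cQ(1+\sigma^2/\epsilon^2)$. ∎

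### A.4 Proof of Theorem 2

*Proof of Lemma 4.* Extend $y_t$ by zero outside $[T]$, put $\bar m_t=0$ for $t\le0$, and continue the recursion for $t>T$. Let $M=\sum_{t\ge1}|\bar m_t|$, which is finite. Note that $1/2\le\beta^W\le2/3$.

**Step 1: $M$ controls $\sum_t|y_t|$.** We have $\bar m_t-\beta^W\bar m_{t-W}=\alpha\sum_{i=0}^{W-1}\beta^iy_{t-i}$. The nonzero terms $y_{t-i}$ either share a sign or are all bounded by $b$. In both cases,

$$\alpha\sum_{i=0}^{W-1}\beta^i\big(|y_{t-i}|-b\big)_+\le|\bar m_t|+\beta^W|\bar m_{t-W}| .$$

Summing over $t\ge1$ gives $(1-\beta^W)\sum_t(|y_t|-b)_+\le(1+\beta^W)M$. Therefore

$$\sum_t|y_t|\le5M+Tb.\tag{15}$$

**Step 2: the signed sum controls $M$.** For $t\in[T]$, let $s_t=\operatorname{sign}(m_t)$ and

$$e_t=|\bar m_t|-\beta|\bar m_{t-1}|-\alpha s_ty_t .$$

Since $|\bar m_t|=\beta|\bar m_{t-1}|$ for $t>T$,

$$\sum_{t=1}^Ts_ty_t=M-2W\sum_{t=1}^Te_t.\tag{16}$$

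The triangle inequality gives $e_t\le\alpha(|y_t|-s_ty_t)$. Fix an interval $I$ of the partition, and put $\nu=\max_{t\in I}|m_t-\bar m_t|$. If $|y_t|\le b$ on $I$, then $\sum_{t\in I}e_t\le2\alpha Wb=b$.

Otherwise, by symmetry, assume that $y_t>0$ on $I$. Then $e_t\le0$ whenever $s_t=1$, so $\sum_{t\in I}e_t\le0$ if all these signs equal $1$. If they do not, let $t^*$ be the last time in $I$ with $s_t\ne1$. Then $m_{t^*}\le0$, so $\bar m_{t^*}\le\nu$.

Put $a_t=(\bar m_t)_+-\beta(\bar m_{t-1})_+$, which is nonnegative on $I$. The identity $|x|=2x_+-x$ gives $e_t=2a_t-\alpha(1+s_t)y_t\le2a_t$. Using $\beta^W\ge1/2$ and telescoping,

$$\sum_{t\in I}e_t\le2\sum_{t\in I,\,t\le t^*}a_t\le4\sum_{t\in I,\,t\le t^*}\beta^{t^*-t}a_t\le4(\bar m_{t^*})_+\le4\nu .$$

In every case $\sum_{t\in I}e_t\le b+4\nu$. Substituting this into (16) and using (15) proves the lemma. ∎

*Proof of Theorem 2.* The convex hull of any $W$ consecutive iterates has $\ell_\infty$-diameter at most $r/100$. By Lemma 2, we may apply Lemma 4 in each coordinate $j$, with

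$$y_t=\partial_jF(\boldsymbol x_t),\qquad m_t=m_{t,j},\qquad b=\epsilon_j/100 .$$

Let $\nu_{I,j}$ be the maximum over $I$ that appears in that lemma. Put

$$Z=\frac WT\sum_{I,j}\nu_{I,j},\qquad\bar G=\frac1T\sum_{t=1}^T\|\nabla F(\boldsymbol x_t)\|_1 .$$

Summing Lemma 1 over $t$ and Lemma 4 over $j$ gives

$$\frac\Delta{\eta T}\ge\frac{\bar G}5-\frac{11\epsilon}{500}-8Z-\frac\eta2\big(\Lambda+K\bar G\big).$$

We have $\eta\Lambda\le\epsilon/100$, $\eta K\le1/5$ and $\Delta/(\eta T)\le\epsilon/30$. Therefore

$$\bar G\le\epsilon/3+0.27\,\epsilon+80Z,$$

and it suffices to show that $Z\le\epsilon/240$ with probability at least $1-\delta$. Coordinates with $\sigma_j=0$ contribute nothing to $Z$. We discard them and assume that $\sigma>0$.

Let $\xi_{i,j}=g_{i,j}-\partial_jF(\boldsymbol x_i)$, and let $t_1$ be the last element of $I$. Since $\beta^W\ge1/2$,

$$\nu_{I,j}\le2\max_{t\le t_1}\Big|\alpha\sum_{i\le t}\beta^{t_1-i}\xi_{i,j}\Big| .$$

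The expression inside the absolute value is a martingale in $t$. The squares of its increment bounds sum to at most $\alpha\sigma_j^2$. The maximal Azuma–Hoeffding inequality gives $\Pr(\nu_{I,j}>s\sigma_j)\le2e^{-Ws^2/4}$. Integrating this tail bound,

$$\mathbb E\exp\Big(\frac{W\nu_{I,j}^2}{8\sigma_j^2}\Big)\le3 .$$

The ratio $Z/\sigma$ is a convex combination of the ratios $\nu_{I,j}/\sigma_j$. By Jensen's inequality, $\mathbb E\exp(WZ^2/(8\sigma^2))\le3$. By Markov's inequality, with probability at least $1-\delta$,

$$Z\le\sigma\sqrt{\frac{8\log(3/\delta)}W}\le\frac\epsilon{240}.$$

Finally, $T\le W+3000\,WQ+150\,QR$, which gives the stated bound on $T$. ∎

### A.5 Proof of Theorem 3

**(a)** Let $N=\lfloor\Delta K/(22\epsilon)\rfloor$, and assume that $N\ge1$. Answer each of the first $N$ queries with $-(2\epsilon/d)\mathbf 1$. Let $\mathcal Z\subset\mathbb R$ be the set of coordinate means of these queries. Define

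$$b(s)=\frac{K^2}4\int_{-1/K}^{1/K}\big(\operatorname{dist}(s+y,\mathcal Z)-1/K\big)_+\,dy .$$

This function is $C^1$ and vanishes on $\mathcal Z$. It satisfies $|b'|\le K/2$ and $b(s)\ge\frac K2\operatorname{dist}(s,\mathcal Z)-1$.

Let $\phi'=-2\epsilon e^{-b}$ and $F(\boldsymbol x)=\phi\big(\frac1d\sum_jx_j\big)$. The gradients of $F$ agree with all the answers. Assumption 1 holds because

$$\int_{\mathbb R}|\phi'|\le2e\epsilon N\int_{\mathbb R}e^{-K|s|/2}\,ds=\frac{8e\epsilon N}K\le\Delta .$$

Assumption 2 follows from Lemma 5, since $\|\nabla\partial_jF\|_2=|\phi''|/d^{3/2}\le K|\partial_jF|/(2\sqrt d)$.

**(b)** Let $\boldsymbol s=\operatorname{sign}(\boldsymbol g_t)$, and let $\boldsymbol y$ lie on the segment $[\boldsymbol x_t,\boldsymbol x_{t+1}]$. Suppose that $s_j\partial_jF(\boldsymbol y)\ne|\partial_jF(\boldsymbol y)|$. Then either $\partial_jF$ vanishes somewhere on the segment, or $|\partial_jF(\boldsymbol x_t)|\le\sigma_j$. In both cases, Lemma 2 gives $|\partial_jF(\boldsymbol y)|\le e^{R/8}\sigma_j+\epsilon_j/8$. Summing over $j$,

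$$\langle\boldsymbol s,\nabla F(\boldsymbol y)\rangle\ge\|\nabla F(\boldsymbol y)\|_1-2\big(e^{R/8}\sigma+\epsilon/8\big)\ge\|\nabla F(\boldsymbol y)\|_1-\epsilon/2 .$$

The average of the left side over the segment equals $(F(\boldsymbol x_t)-F(\boldsymbol x_{t+1}))/\eta$. Averaging over $t$ yields

$$\mathbb E\|\nabla F(\hat{\boldsymbol x})\|_1\le\frac\Delta{\eta T}+\frac\epsilon2\le\epsilon .\qquad∎$$
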